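# EXACT MINIMAX CONSTANTS FOR DENSITY ESTIMATION AT A POINT WHERE THE DENSITY MAY BE SMALL

Claude

*Autonomous unpublished manuscript*

Estimation of $f(0)$ under squared error is studied for $d$-dimensional densities with a Taylor remainder of order $k$ and $f(0)\le\alpha$. The level $\alpha$ may tend to zero with the sample size $n$. It is required to stay away from the largest value in the class and to be large compared with an explicit threshold, at which relative consistency becomes impossible. Throughout this range we find asymptotically minimax kernels, their exact risk, and the exact minimax risk among all estimates. The two risks agree if and only if $k>2$, $d\le2$ and $\alpha=o(n^{-2/(2k+d-2)})$, and they are then given by an explicit formula. Otherwise the second is the value of a Gaussian problem. A two-stage estimate attains it without knowledge of $\alpha$.

## 0. Introduction

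Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$, and write $Q(f,T,n)=E_f(T-f(0))^2$. Fix real numbers $k,m,s_0>0$. Put $M(x)=m\|x\|^k$ and $S_0=\{\|x\|\le s_0\}$, and let $\mathscr P$ be the polynomials of degree less than $k$. The class $\mathscr F$ consists of the Borel densities $f$ for which some $p_f\in\mathscr P$, necessarily unique, satisfies

$$|f(x)-p_f(x)|\le M(x),\qquad x\in S_0. \tag{0.1}$$

Its subclasses with $f(0)=\alpha$ and $f(0)\le\alpha$ are $\mathscr F_\alpha$ and $\mathscr F_{\le\alpha}$. Fix $0<\alpha_1<\bar\alpha=\sup_{\mathscr F}f(0)$. For a measurable kernel $\Gamma$ let $T_\Gamma=n^{-1}\sum\Gamma(X_i)$, and set

$$K_n(\alpha)=\inf_\Gamma\sup_{\mathscr F_{\le\alpha}}Q(f,T_\Gamma,n),\qquad R_n(\alpha)=\inf_T\sup_{\mathscr F_{\le\alpha}}Q(f,T,n).$$

The second infimum is over all estimates. By convexity of the loss, randomization does not change it.

For integer $k$ and fixed $\alpha>0$, Sacks and Ylvisaker [13] extended the work of Epanechnikov [4] by finding optimal kernels and a constant $c_0^*$ with

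$$K_n(\alpha)\sim c_0^*\,m^{2d/(2k+d)}(\alpha/n)^{2k/(2k+d)}. \tag{0.2}$$

They asked whether other estimates could lower the constant. Sacks and Strawderman [11] showed that nonlinear estimates can improve on linear minimax ones in such problems. Brown and Farrell [1] and Donoho and Liu [2] limited the possible gain; the upper and lower bounds in [2] differ by less than 25 percent. Gaussian approximations at a fixed positive level are due to Low [7] and Nussbaum [8]. In Hölder regression, Young [15] has recently obtained an exact constant in the limit $d\to\infty$.

For small $f(0)$, the results known to us concern orders of magnitude. Patschkowski and Rohde [9] found rates depending on $f(0)$ for smoothness at most two. Ray and Schmidt-Hieber [10] treated higher smoothness in a white noise model under a flatness condition, and showed by a boundary example that some such condition is needed for those rates.

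We determine the constants and the kernels when $\alpha$ varies with $n$, for every $k$ and $d$ and without a flatness condition. One new quantity is needed, the greatest curvature at a zero:

$$a=\max\{\kappa(p_f)\mid f\in\mathscr F_0\},\qquad \kappa(p)=\Delta p(0)/(2d),$$

where $\Delta$ is the Laplacian. Thus $a=0$ for $k\le2$ and $a>0$ for $k>2$. Call $\Gamma$ *exact* if $\int|\Gamma|(1+M)<\infty$ and $\int\Gamma p=p(0)$ for all $p\in\mathscr P$. Define

$$w_\alpha(x)=\alpha+a\|x\|^2,\qquad V_n(\alpha)=\inf_{\Gamma\text{ exact}}\Big\{\frac1n\int\Gamma^2w_\alpha+\Big(\int|\Gamma|M\Big)^2\Big\}. \tag{0.3}$$

The levels $\alpha=\alpha_n$ to be considered are those with

$$\alpha\le\alpha_1,\quad \alpha/\lambda_n\to\infty,\qquad
\lambda_n=\begin{cases}n^{-k/(k+d)},&k\le2,\\ n^{-2/3},&k>2,\ d=1,\\ (n\log n)^{-1/2},&k>2,\ d=2,\\ n^{-k/(2k+d-2)},&k>2,\ d\ge3.\end{cases} \tag{0.4}$$

When $\alpha=O(\lambda_n)$, no estimate has maximum risk $o(\alpha^2)$; see Section 4A.

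Theorem 1 shows that $K_n(\alpha)\sim V_n(\alpha)$ under (0.4). With $\mu_n=n^{-2/(2k+d-2)}$ and the function $U$ of (1.2),

$$V_n(\alpha)\sim\begin{cases}U(1)(\alpha/n)^{2k/(2k+d)},&k\le2\ \text{ or }\ \alpha/\mu_n\to\infty,\\[2pt] (a\alpha)^{1/2}/(\pi n),&k>2,\ \alpha/\mu_n\to0,\ d=1,\\[2pt] a/\{\pi n\log(\mu_n/\alpha)\},&k>2,\ \alpha/\mu_n\to0,\ d=2,\\[2pt] U(0)(a/n)^{2k/(2k+d-2)},&k>2,\ \alpha/\mu_n\to0,\ d\ge3.\end{cases} \tag{0.5}$$

The first line contains (0.2), and (1.2) covers the transition $\alpha\asymp\mu_n$. For $k>2$ the shape of the optimal kernel changes with $\alpha$: it is a thresholded polynomial divided by $\alpha+a\|x\|^2$.

Theorem 2 identifies $R_n(\alpha)$ under (0.4), and so answers the question of [13] at each of these levels. In the second and third lines of (0.5), and only there, kernel estimates are asymptotically minimax among all estimates. Elsewhere the constant is a strictly smaller Gaussian minimax value, which we do not evaluate in closed form. Theorem 3 gives one estimate that attains $R_n(\alpha)$ at all levels between $\omega_n\lambda_n$ and $\alpha_1$, for any prescribed $\omega_n\to\infty$. The parameters of $\mathscr F$ are taken as known. In Section 4C the two explicit constants are carried over to Hölder classes.

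Several ideas are borrowed. The form of the variational solution comes from [12], the use of a hardest segment from [2], and the local Gaussian rescaling from [7]. Improving a linear estimate by a small nonlinear term is the idea of [11]. Two-stage estimation goes back to Woodroofe [14] and is used in [13].

## 1. The optimal kernels

Throughout, $C$ denotes constants independent of $n$, $\alpha$ and $f$. Statements about sequences apply equally to subsequences. For $p\in\mathscr P$, $\|p\|$ is the largest absolute value of a coefficient. Fix bounded functions $\phi_j$, $|j|<k$, supported in the unit ball, with $\int\phi_ju^l=1_{\{j=l\}}$ for $|l|<k$. Let $\nu$ be the uniform density on a ball disjoint from $S_0$.

For $\alpha>0$ define $h>0$ and $t\in(0,1]$ by

$$nh^{2k+d}=\alpha+ah^2,\qquad t=\frac{\alpha}{\alpha+ah^2}, \tag{1.1}$$

and put $W_t(u)=t+(1-t)\|u\|^2$. Then $h$ increases with $\alpha$, and $h\to0$ uniformly for $\alpha\le\bar\alpha$. Since $w_\alpha(hu)=nh^{2k+d}W_t(u)$, the substitution $\Gamma(x)=h^{-d}G(x/h)$ gives

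$$V_n(\alpha)=h^{2k}U(t),\qquad U(t)=\inf_{G\text{ exact}}\Big\{\int G^2W_t+\Big(\int|G|M\Big)^2\Big\}. \tag{1.2}$$

If $k\le2$ then $t=1$. If $k>2$,

$$h^{2k+d}=\frac{\alpha}{nt},\qquad h^{2k+d-2}=\frac a{n(1-t)},\qquad \frac\alpha{\mu_n}=t\Big(\frac a{1-t}\Big)^{(2k+d)/(2k+d-2)}, \tag{1.3}$$

so $t$ is a continuous function of $\alpha/\mu_n$ increasing from 0 to 1. Along a sequence of levels we write $t_n$ for this value.

The first lemma explains the weight $w_\alpha$. Let $\bar f$ be the average of $f$ over the orthogonal group.

**LEMMA 1.** *The set $\mathscr K=\{p_f\mid f\in\mathscr F\}$ is compact, convex and orthogonally invariant. For each $L$ there is a $C$ such that, for large $n$ and $\lambda_n\le\alpha\le\alpha_1$,*

$$\bar f(x)\le Cw_\alpha(x),\qquad \|x\|\le Lh,\quad f\in\mathscr F_{\le\alpha}.$$

*Under (0.4), $C$ can be replaced by $1+o(1)$.*

PROOF. A polynomial $p\in\mathscr P$ is in $\mathscr K$ if and only if $p+M\ge0$ on $S_0$ and $\int_{S_0}(p-M)_+\le1$. For sufficiency, take $f=(p-M)_+$ on $S_0$ and add a multiple of $\nu$. These conditions are closed, convex and invariant, and they bound $\int_{S_0}|p|$. This proves the first assertion.

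If $k\le2$, then $\bar f\le\alpha+M$ on $S_0$, and $h^k/\alpha=(\lambda_n/\alpha)^{(k+d)/(2k+d)}$. Both bounds follow.

If $k>2$, the average of $p_f$ is $f(0)+\kappa(p_f)\|x\|^2$ plus terms of degree at least four. Hence $\bar f(x)\le\alpha+(\kappa(p_f)+o(1))\|x\|^2$ uniformly on $\|x\|\le Lh$. Given $\epsilon>0$, compactness provides $\alpha_\epsilon>0$ such that $\kappa(p)\le(1+\epsilon)a$ whenever $p\in\mathscr K$ and $p(0)\le\alpha_\epsilon$. This disposes of $\alpha\le\alpha_\epsilon$. For $\alpha>\alpha_\epsilon$ the quadratic term is $o(\alpha)$. ∎

Call $t\in[0,1]$ *regular* if $1/W_t$ is locally integrable. The only exception is $t=0$ when $d\le2$. Write $|g|_t^2=\int g^2/W_t$. Let $\mathscr G$ be the set of Borel functions $g$ of bounded support such that $|g-q|\le M$ on $R^d$ for some $q\in\mathscr P$. Note that $g(0)=q(0)$.

**LEMMA 2.** *For regular $t$, the infimum in (1.2) is attained by a unique kernel, namely*

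$$G_t=b\,g_t/W_t,\qquad g_t=(q_t-M)_+-(q_t+M)_-, \tag{1.4}$$

*where $q_t\in\mathscr P$ is radial and $b=\int|G_t|M>0$. Moreover,*

$$U(t)=b^2(1+|g_t|_t^2)=b\,q_t(0)=\frac{g_t(0)^2}{1+|g_t|_t^2}. \tag{1.5}$$

*The norms $\|q_t\|$ are bounded, and the $g_t$ are members of $\mathscr G$ supported in one fixed ball.*

PROOF. A minimizing sequence has a weakly convergent subsequence in $L^2(W_t)$, and the criterion is weakly lower semicontinuous. Moments over a ball converge because $1/W_t$ is locally integrable. Their tails are uniformly small because $|u^j|\le\rho^{|j|-k}M(u)/m$ for $\|u\|>\rho$. So the limit $G_t$ is exact and minimizing. By strict convexity it is unique, hence radial.

The minimum is a finite convex function of the prescribed moments, so it has a subgradient. Thus for some $q_t\in\mathscr P$, $G_t$ minimizes without constraint

$$\int G^2W_t+\Big(\int|G|M\Big)^2-2b\int Gq_t.$$

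Comparison along segments from $G_t$ shows that it also minimizes $\int(G^2W_t+2b|G|M-2bGq_t)$. Pointwise minimization gives (1.4). On the nonempty invariant open set $\{g_t\ne0\}$ we have $q_t=g_t+M\operatorname{sgn}g_t$, so $q_t$ is radial.

The definition of $b$ gives $\int|g_t|M/W_t=1$. Therefore $q_t(0)=\int G_tq_t=b(|g_t|_t^2+1)$, and (1.5) follows. Since $W_t\le1$ on the unit ball, $\int_{\|u\|\le1}(|q_t|-M)M\le1$. This bounds $\|q_t\|$, and with it the support of $g_t$. ∎

The kernel that attains (0.3) is thus

$$\Gamma_{\alpha,n}(x)=h^{-d}G_t(x/h),\qquad h,t\text{ as in (1.1)}. \tag{1.6}$$

**LEMMA 3.** *$U$ is positive and continuous on the regular values of $t$. If $k>2$ and $d\le2$, then as $t\to0$,*

$$\frac1{U(t)}\sim I(t):=\int_{\|u\|\le1}\frac1{W_t}\sim\begin{cases}\pi t^{-1/2},&d=1,\\ \pi\log(1/t),&d=2.\end{cases} \tag{1.7}$$

*Relation (0.5) holds, and for large $n$,*

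$$\lambda_n^2/C\le V_n(\alpha)\le C\alpha\lambda_n,\qquad\alpha\ge\lambda_n. \tag{1.8}$$

PROOF. Positivity follows from (1.5). For regular $t$ the infimum in (1.2) may be restricted to bounded kernels of bounded support: truncate $G_t$ and restore its moments with the $\phi_j$. The restricted infimum is an infimum of nonnegative affine functions on $[0,1]$. It is concave and upper semicontinuous, hence continuous.

For (1.7), let $g=m1_{\{\|u\|\le1\}}$, so that $|g-m|\le M$. Any exact $G$ satisfies

$$m\le\Big(\int G^2W_t\Big)^{1/2}|g|_t+\int|G|M,$$

whence $U(t)\ge m^2/(1+m^2I)$.

Conversely, let $G=1_{\{\|u\|\le1\}}/(IW_t)$. It has integral one, vanishing first moments, and $\int G^2W_t=1/I$. On the unit ball $W_t\ge\|u\|^2$, so the higher moments and $\int GM$ are $O(1/I)$. A combination of the $\phi_j$ with coefficients $O(1/I)$ makes $G$ exact, and so $U(t)\le(1+o(1))/I$. The evaluation of $I(t)$ is elementary.

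Now (0.5) follows from (1.2) and (1.3); for $d=1$ use $h^{4k}=a\alpha/\{n^2t(1-t)\}$. If $k>2$ then $\lambda_n/\mu_n\to0$, and in every case (0.5) gives $V_n(\lambda_n)\asymp\lambda_n^2$. By (0.3), $V_n(\alpha)$ is nondecreasing and $V_n(\alpha)/\alpha$ is nonincreasing. This proves (1.8). ∎

In particular, $V_n(\alpha)=o(\alpha^2)$ under (0.4). The lower bounds require densities that nearly attain the bound of Lemma 1 and still leave room for perturbation. For an integrable $g$ put $\tilde g=g-(\int g)\nu$.

**LEMMA 4.** *Let $\alpha=\alpha_n\in(0,\alpha_1]$ converge, and let $0<\epsilon<1$. There are densities $f_\beta\in\mathscr F_\beta$, $0\le\beta\le\beta_1$, affine in $\beta$ and independent of $n$, with the properties below. Here $\beta_1>0$, and $\beta_1>\alpha_1$ unless $\alpha\to0$. Let $\beta\sim\alpha$ and $s_n\to0$.*

(i) *For large $n$, every bounded $g$ supported in $\|x\|\le s_n$ satisfies*
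$$\int\tilde g^2/f_\beta\le(1+\epsilon)\int g^2/w_\alpha.$$

(ii) *Suppose $g_n$ is supported in $\|x\|\le s_n$, $\sup|g_n|=o(\alpha)$, and $|g_n-q_n|\le M$ for some $q_n\in\mathscr P$ with $\|q_n\|\to0$. Then $|\tilde g_n|\le o(1)f_\beta$, and for large $n$, $f_\beta+\tau\tilde g_n\in\mathscr F$ for all $|\tau|\le1$.*

PROOF. We take $f_\beta=e_0+\beta e_1$ on $S_0$, with $e_0,e_1\ge0$, and complete it by a multiple of $\nu$. We shall find $s,\eta>0$ and $p_0,p_1\in\mathscr P$, with $p_0(0)=0$ and $p_1(0)=1$, such that

$$\begin{gathered}|f_\beta-p_0-\beta p_1|\le(1-\eta)M1_{\{\|x\|>s\}}\ \text{ on }S_0,\qquad\int_{S_0}f_\beta\le1-\eta,\\ f_\alpha\ge(1-\epsilon/4)w_\alpha\ \text{ on }\|x\|\le s,\ \text{ for large }n.\end{gathered} \tag{1.9}$$

Suppose $\lim\alpha>0$. Choose $f^*\in\mathscr F_{\bar\alpha}$. Take $e_0=p_0=0$, $p_1=p_{f^*}/\bar\alpha$ and $\beta_1=(\alpha_1+\bar\alpha)/2$. Let $e_1=p_1$ on $\|x\|\le s$ and $e_1=f^*/\bar\alpha$ on the rest of $S_0$. The mass on $S_0$ is at most $(\beta_1/\bar\alpha)(1+\int_{\|x\|\le s}M)$, and (1.9) holds for small $s$ and $\eta$.

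Suppose $\alpha\to0$, and take $e_1=p_1=1$. If $k\le2$, let $e_0=p_0=0$. If $k>2$, Lemma 1 gives a radial $p\in\mathscr K$ with $p(x)=a\|x\|^2+O(\|x\|^4)$. Put $\theta=1-\epsilon/8$ and $p_0=\theta p$. Let $e_0=\theta p$ on $\|x\|\le s$ and $e_0=\theta(p-M)_+$ on the rest of $S_0$. Then $\int e_0\le\theta(1+\int_{\|x\|\le s}M)$, and (1.9) holds for small $s$, $\eta$ and $\beta_1$.

On $S_0$ we have $f_\beta\ge\min(1,\beta/\alpha)f_\alpha$, and off $S_0$ we have $f_\beta\ge\eta\nu$. Also

$$\Big(\int g\Big)^2\le\int\frac{g^2}{w_\alpha}\int_{\|x\|\le s_n}w_\alpha=o(1)\int\frac{g^2}{w_\alpha}.$$

These facts give (i) and the bound $|\tilde g_n|\le o(1)f_\beta$. In particular $f_\beta+\tau\tilde g_n$ is a density. Its remainder from $p_0+\beta p_1+\tau q_n$ is at most $|g_n-q_n|\le M$ on $\|x\|\le s$. On the rest of $S_0$ it is at most $(1-\eta)M+|q_n|\le M$ for large $n$. ∎

Assume (0.4) and $t_n\to t$. Two kinds of perturbation will be used. If $t$ is regular and $g\in\mathscr G$, take

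$$g_n(x)=h^kg(x/h),\qquad\text{so that}\quad n\int g_n^2/w_\alpha=|g|_{t_n}^2\to|g|_t^2 \tag{1.10}$$

by dominated convergence. Lemma 4(ii) applies with $q_n(x)=h^kq(x/h)$, since $h^{2k}\asymp V_n(\alpha)=o(\alpha^2)$.

If $t$ is not regular, fix $L>0$ and a smooth $\psi$ supported in the unit ball, with $0\le\psi\le1$ and $\psi=1$ on $\|u\|\le1/2$. Take

$$g_n(x)=LV_n(\alpha)^{1/2}\psi(x/h),\qquad\text{so that}\quad n\int g_n^2/w_\alpha\le L^2U(t_n)I(t_n)\to L^2. \tag{1.11}$$

Here $g_n(0)$ is both $o(h^k)$ and $o(\alpha)$, so Lemma 4(ii) applies with $q_n\equiv g_n(0)$.

**THEOREM 1.** *Assume (0.4).*

(i) $\sup_{\mathscr F_{\le\alpha}}Q(f,T_{\Gamma_{\alpha,n}},n)\le(1+o(1))V_n(\alpha)$.

(ii) *Fix $c\ge0$, $c\ne1$, with $c\alpha\le\alpha_1$. If kernels $\Gamma_n$ satisfy $\sup_{\mathscr F_{c\alpha}}Q(f,T_{\Gamma_n},n)=o(\alpha^2)$, then*
$$\sup_{\mathscr F_\alpha}Q(f,T_{\Gamma_n},n)\ge(1-o(1))V_n(\alpha).$$

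*Consequently $K_n(\alpha)\sim V_n(\alpha)$.*

PROOF. For large $n$ the kernel $\Gamma=\Gamma_{\alpha,n}$ is supported in $S_0$. It is exact, so its bias is at most $\int|\Gamma|M$ in absolute value. It is radial, so the variance is at most $n^{-1}\int\Gamma^2\bar f$. Lemma 1 gives (i).

For (ii) it suffices to treat a subsequence along which $\alpha$ and $t_n$ converge and the maximum risk over $\mathscr F_\alpha$ is at most $V_n(\alpha)$. Take $f_\beta$ from Lemma 4, let $\dot f$ be its derivative in $\beta$, and put $z=\int\Gamma_n\dot f$. The biases at $f_\alpha$ and $f_{c\alpha}$ are both $o(\alpha)$. Subtracting them shows that $z\to1$.

Let $g_n$ be given by (1.10) with $g=g_t$, or by (1.11), according as $t=\lim t_n$ is regular or not. Put

$$\delta=g_n(0),\qquad y=\int\Gamma_n\tilde g_n,\qquad\chi^2=\int\tilde g_n^2/f_\alpha.$$

By Lemma 4, the two densities

$$f_{\alpha\mp\delta}\pm\tilde g_n=f_\alpha\pm(\tilde g_n-\delta\dot f)$$

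belong to $\mathscr F_\alpha$. If $B$ is the bias at $f_\alpha$, the average of the risks at these two densities equals

$$n^{-1}\operatorname{Var}_{f_\alpha}\Gamma_n(X_1)+B^2+(1-n^{-1})(y-\delta z)^2.$$

Since $\int\tilde g_n=0$, the variance here is at least $y^2/\chi^2$. Minimizing over $y$, we find that the average is at least

$$(1-n^{-1})\frac{\delta^2z^2}{1+n\chi^2}\ge\frac{1-o(1)}{1+\epsilon}\cdot\frac{\delta^2}{1+n\int g_n^2/w_\alpha}.$$

In the regular case the last fraction is asymptotic to $V_n(\alpha)$ by (1.5). In the other case it is at least $(1-o(1))V_n(\alpha)L^2/(1+L^2)$. Letting $\epsilon\to0$ and $L\to\infty$ proves (ii). The final assertion follows on taking $c=1/2$. ∎

REMARK 1. For fixed $\alpha>0$ we have $t_n\to1$ and $U(1)=c_0^*m^{2d/(2k+d)}$, which recovers the constant of Theorem 1 in [13]. There the kernels must have risk $O(n^{-2k/(2k+d)})$ over an interval of levels. Part (ii) asks only for relative consistency at one other level. The condition $\alpha_1<\bar\alpha$ takes the place of Assumption A of [13].

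## 2. Arbitrary estimates

For regular $t$, consider the observation

$$dY(u)=g(u)\,du+W_t(u)^{1/2}d\xi(u),\qquad u\in R^d,\quad g\in\mathscr G, \tag{2.1}$$

where $\xi$ is standard Gaussian white noise. Its laws $P_g$ are mutually absolutely continuous, since $|g|_t<\infty$. Define

$$N(t)=\inf_T\sup_{\mathscr G}E_g(T-g(0))^2.$$

**LEMMA 5.** *The infimum $N(t)$ is attained, and it equals the supremum of the minimax risks over finite subsets of $\mathscr G$. Also $0.8\,U(t)\le N(t)<U(t)$.*

PROOF. Let $g\in\mathscr G$ have polynomial $q$, and put $r=g-q$. The estimate $T_0=\int G_t\,dY$ has variance $U(t)-b^2$ and bias $B=\int G_tr\in[-b,b]$. So $N(t)\le U(t)$.

Let $N'$ be the supremum over finite subsets. For $g\in\mathscr G$ and $c>N'$, the set $\{T\in L^2(P_0)\mid E_g(T-g(0))^2\le c\}$ is convex, and it is closed by Fatou's lemma. It is bounded when $g=0$. These sets have the finite intersection property, so by weak compactness they have a common point. This proves the first assertion.

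For a normal mean in a bounded interval, the minimax risk is at least $0.8$ times the linear minimax risk [3]. On the segment $\{\tau g_t\mid|\tau|\le1\}$ a sufficient statistic is normal with mean $\tau|g_t|_t$ and variance one. Hence $N(t)\ge0.8\,g_t(0)^2/(1+|g_t|_t^2)=0.8\,U(t)$.

For the strict inequality, take an open ball $S$ on which $G_t$ is bounded below by a positive number. On $S$ the function $M$ does not coincide with a member of $\mathscr P$. So there is a bounded $\zeta$, supported in $S$ and orthogonal to $\mathscr P$, with $\int\zeta M=2\pi$. The statistic $Z=\int\zeta\,dY$ has mean $z=\int\zeta r$ and a fixed variance $v$, and

$$\operatorname{Cov}(T_0,Z)=b\int\zeta(q_t-M)=-2\pi b.$$

By Gaussian integration by parts, the risk of $T_0+\epsilon\sin Z$ is at most

$$U(t)-b^2+B^2+2\epsilon e^{-v/2}(B\sin z-2\pi b\cos z)+\epsilon^2. \tag{2.2}$$

If $\pm B\ge b-\eta$, then $\int_SG_t(M\mp r)\le\eta$, and so $|z\mp2\pi|\le C\eta$. Fix $\eta\in(0,b)$ so small that the expression in parentheses in (2.2) is then at most $-\pi b$. For all other $g$ we have $B^2\le(b-\eta)^2$, and that expression is bounded. For small $\epsilon>0$ the supremum of (2.2) is therefore below $U(t)$. ∎

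**THEOREM 2.** *Assume (0.4), and let $t_n\to t$.*

(a) *If $t=0$ and $d\le2$, then $R_n(\alpha)\sim V_n(\alpha)$.*

(b) *In every other case, $R_n(\alpha)\sim N(t)h^{2k}\sim\{N(t)/U(t)\}V_n(\alpha)$.*

PROOF. We may suppose that $\alpha$ converges.

*Part (a).* Theorem 1 gives the upper bound. For the lower bound take $g_n$ from (1.11) and $\delta=g_n(0)$. The densities $f_{\alpha-\delta}+\tau\tilde g_n$, $|\tau|\le1$, lie in $\mathscr F_{\le\alpha}$. By Lemma 4 the Fisher information of the sample about $\tau$ is at most $(1+\epsilon+o(1))L^2$, uniformly in $\tau$.

The van Trees inequality [5], with prior density $\cos^2(\pi\tau/2)$, bounds the minimax risk for $\tau$ from below by $1/(\pi^2+J)$ when the information is at most $J$. Thus

$$R_n(\alpha)\ge\frac{L^2V_n(\alpha)}{\pi^2+(1+\epsilon+o(1))L^2}.$$

Let $L\to\infty$ and $\epsilon\to0$.

*Lower bound in (b).* Fix $g^1,\dots,g^l\in\mathscr G$ and form $g_n^i$ as in (1.10). Put $\sigma^2=1+\epsilon$ and $\beta=\alpha-h^k\max_i|g^i(0)|$. The densities $f_\beta+\tilde g_n^i/\sigma$ lie in $\mathscr F_{\le\alpha}$.

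The functions $\tilde g_n^i/(\sigma f_\beta)$ have mean zero under $f_\beta$ and tend to zero uniformly. Apply Lemma 4(i) to linear combinations of the $g_n^i$. It shows that, along a subsequence, $n$ times the covariance matrix of these functions tends to a matrix $\Sigma$ with

$$\Sigma\le\Big(\int g^ig^j/W_t\Big)_{i,j} \tag{2.3}$$

as quadratic forms. By Taylor expansion and Lindeberg's theorem, the log likelihood ratios are asymptotically jointly normal under $f_\beta$, with means $-\Sigma_{ii}/2$ and covariance $\Sigma$. The experiments therefore converge to the Gaussian shift with Gram matrix $\Sigma$.

By (2.3), this shift can be obtained from (2.1), restricted to the $g^i$, by a linear contraction and the addition of independent noise. The asymptotic minimax theorem [6] states that the lower limit of the minimax risks is at least the minimax risk of the limit experiment. Here the quantities being estimated are $\beta+h^kg^i(0)/\sigma$. Taking the supremum over finite sets and using Lemma 5, we get $\liminf h^{-2k}R_n(\alpha)\ge N(t)/(1+\epsilon)$.

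*Upper bound in (b).* We construct a randomized estimate. Apply independent uniformly distributed orthogonal transformations to the observations. This replaces $f$ by $\bar f\in\mathscr F_{\le\alpha}$ and preserves $f(0)$, so we may assume $f=\bar f$. Note that

$$nh^{k+d}\ge\alpha/h^k\to\infty. \tag{2.4}$$

Fix $\gamma\in(0,1)$ and $L>0$.

First we remove the polynomial part of $f$. Let $\hat c_j$ be the average of $h^{-d}\phi_j(X_i/h)$ over the first $\lceil\gamma n\rceil$ observations. Put $\hat p(x)=\sum\hat c_j(x/h)^j$ and

$$q(u)=h^{-k}(p_f-\hat p)(hu),\qquad g(u)=h^{-k}(f-\hat p)(hu).$$

By (0.1) the coefficients of $q$ have bounded means. The variables $h^{-k-d}\phi_j(X_i/h)$ have second moment at most $Cn$ by Lemma 1, and are bounded by $Cn$ by (2.4). Hence $E\|q\|^4\le C_\gamma$. Choose a ball $S$ about 0 outside which $|p|\le M$ for all $p\in\mathscr P$ with $\|p\|\le L$. For large $n$, $|g-q|\le M$ on $S$.

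Next we make the remaining $n'$ observations approximately Gaussian. Partition $S$ into finitely many cells $A_i$ of positive volume. Let $n_i$ be the number of these observations in $hA_i$, and put

$$\pi_i=\int_{hA_i}f,\qquad Y_i=h^{-k-d}\Big(\frac{n_i}{n'}-\int_{hA_i}\hat p\Big)=\int_{A_i}g+h^{-k-d}\Big(\frac{n_i}{n'}-\pi_i\Big).$$

The errors on the right are independent of $\hat p$. Their covariance matrix is $\operatorname{diag}(v_i)+o(1)$, where by Lemma 1

$$v_i=\frac{\pi_i}{n'h^{2k+2d}}\le\sigma\int_{A_i}W_t+o(1),\qquad\sigma=\frac1{1-\gamma}.$$

By (2.4), Lindeberg's theorem applies along any sequence of densities for which the $v_i$ converge. Also by (2.4), $\hat v_i=n_i/(n'h^{k+d})^2$ satisfies $\hat v_i-v_i\to0$ in probability.

Add to the $Y_i$ conditionally independent centered normal variables with variances

$$\sigma^2\int_{A_i}W_t-\min\Big(\hat v_i,\ \sigma\int_{A_i}W_t\Big).$$

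The total errors then converge in law to independent centered normal variables with variances $\sigma^2\int_{A_i}W_t$. Since $\sigma^2>\sigma$, the added noise contains a fixed nondegenerate normal component, and so the convergence holds in total variation. It is uniform in $f$, because the sequence of densities was arbitrary.

We now pass to (2.1). Let

$$\Pi g=\sum_iW_t1_{A_i}\frac{\int_{A_i}g}{\int_{A_i}W_t}.$$

This is an orthogonal projection in $L^2(S,1/W_t)$, and it preserves order. It tends strongly to the identity as the mesh tends to zero, as one sees on the dense set of functions $W_t\varphi$ with $\varphi$ uniformly continuous.

For drifts in the range of $\Pi$, the cell integrals are sufficient. So a fixed randomization converts the normal vector just obtained into a process (2.1) with drift $\Pi g$ and with the noise multiplied by $\sigma$.

Suppose $\|q\|\le L$. Let $g'$ be $\Pi g$ truncated to $[q-M,q+M]$ on $S$, and zero elsewhere. Then $g'\in\mathscr G$ and $g'(0)=q(0)$. Since $\Pi(q-M)\le\Pi g\le\Pi(q+M)$,

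$$|g'-\Pi g|_t\le\sum_\pm\big|\Pi(q\pm M)-(q\pm M)1_S\big|_t.$$

As $\mathscr P$ has finite dimension, the right side is at most any given $\eta$ for a fine enough partition, uniformly in $\|q\|\le L$. The Gaussian laws with drifts $g'$ and $\Pi g$ then differ by at most $\eta$ in total variation.

Let $T^*$ attain $N(t)$, and let $T$ be $\sigma T^*(Y/\sigma)$ truncated to $[-L,L]$. Since $g'/\sigma\in\mathscr G$, its risk under drift $g'$ is at most $\sigma^2N(t)$. Apply $T$ to the process constructed from the data, and estimate $f(0)$ by $\hat p(0)+h^kT$.

The error of this estimate is $h^k(T-q(0))$. On the event $\|q\|>L$ we have $|T-q(0)|\le2\|q\|$. Hence

$$\limsup h^{-2k}R_n(\alpha)\le\sigma^2N(t)+4L^2\eta+4C_\gamma/L^2.$$

Let $\eta\to0$, then $L\to\infty$, then $\gamma\to0$. ∎

**COROLLARY.** *Under (0.4), $K_n(\alpha)\sim R_n(\alpha)$ if and only if $k>2$, $d\le2$ and $\alpha/\mu_n\to0$.*

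PROOF. By (1.3), the stated condition says that $t_n$ has no regular limit point. Apply Theorems 1 and 2 and Lemma 5 along subsequences. ∎

## 3. Adaptive estimate

Both the window and the shape of (1.6) may depend on $\alpha$, and so does the estimate of Section 2. We remove this dependence with a preliminary estimate tuned to the threshold $\lambda=\lambda_n$.

Let $\omega_n\to\infty$ with $\omega_n\lambda\le\alpha_1$, and put $\gamma=\omega_n^{-1/6}$. Let $Z$ be the average of $\Gamma_{\lambda,n}(X_i)$ over the first $\lceil\gamma n\rceil$ observations. Form the grid consisting of $\alpha_1$ and the numbers $\lambda(1+\gamma)^j\le\alpha_1$, $j\ge0$. Let $\hat\beta$ be the least grid point that is at least $\min\{(1+\gamma)Z,\alpha_1\}$.

For each grid point $\beta$, choose an estimate based on the remaining $n'$ observations whose maximum risk over $\mathscr F_{\le\beta}$ is at most $(1+1/n)R_{n'}(\beta)$. Let $\hat T$ be the one indexed by $\hat\beta$, truncated to $[0,\hat\beta]$. Let $\hat T_0$ be the explicit version in which the second stage is the kernel estimate with kernel $\Gamma_{\hat\beta,n'}$.

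**THEOREM 3.** *Uniformly in $\omega_n\lambda_n\le\alpha\le\alpha_1$,*

$$\sup_{\mathscr F_\alpha}Q(f,\hat T,n)\le(1+o(1))R_n(\alpha),\qquad\sup_{\mathscr F_\alpha}Q(f,\hat T_0,n)\le(1+o(1))V_n(\alpha).$$

PROOF. We first bound the preliminary kernel. Take $h$ and $t$ at level $\lambda$. Since $q_t$ is radial, $|g_t(u)|\le q_t(0)+C\|u\|^2$, and the second term is absent if $k\le2$. By (1.5), $bq_t(0)=U(t)$ and $b\le U(t)^{1/2}$. So (1.8) gives

$$\frac{|\Gamma_{\lambda,n}(x)|}n=\frac{h^{2k}b\,|g_t(x/h)|}{w_\lambda(x)}\le\frac{V_n(\lambda)}\lambda+Ch^{k-2}V_n(\lambda)^{1/2}1_{\{k>2\}}\le C\lambda.$$

For $f\in\mathscr F_\alpha$, Lemma 1 and the inequality $w_\alpha\le(\alpha/\lambda)w_\lambda$ give $\int\Gamma_{\lambda,n}^2f\le Cn\alpha\lambda$. Also $|EZ-\alpha|\le V_n(\lambda)^{1/2}\le\gamma\alpha/4$ for large $n$. By Bernstein's inequality,

$$P(|Z-EZ|>y\alpha)\le2\exp\Big\{-\frac{\gamma\alpha}{C\lambda}\cdot\frac{y^2}{1+y}\Big\},\qquad y>0. \tag{3.1}$$

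Hence $EZ^4\le C\alpha^4$, and $E\hat\beta^4\le C\alpha^4$ because $\hat\beta\le\lambda+4|Z|$.

Let $A=\{|Z-\alpha|\le\gamma\alpha/2\}$. Since $\gamma^3\ge(\lambda/\alpha)^{1/2}$, (3.1) gives $P(A^c)\le2\exp\{-(\alpha/\lambda)^{1/2}/C\}$. The error of either estimate never exceeds $\max(\alpha,\hat\beta)$. By the Cauchy–Schwarz inequality, the contribution of $A^c$ to the risk is at most

$$C\alpha^2\exp\{-(\alpha/\lambda)^{1/2}/C\}=o(\lambda^2).$$

This is negligible compared with $V_n(\alpha)$ and $R_n(\alpha)$, by (1.8), Lemma 5 and Theorem 2.

On $A$ we have $\alpha\le\hat\beta\le\beta^+=\min\{(1+\gamma)^3\alpha,\alpha_1\}$. Given the first stage, the risk of $\hat T$ is then at most $(1+1/n)R_{n'}(\beta^+)$. By Theorem 1(i), that of $\hat T_0$ is at most $(1+o(1))V_{n'}(\beta^+)$.

Since $n'\sim n$ and $\beta^+\sim\alpha$, (0.3) gives $V_{n'}(\beta^+)\sim V_n(\alpha)$. Along any sequence of levels with $t_n\to t$, the values of $t$ belonging to $(n',\beta^+)$ have the same limit, by (1.3). Theorem 2 therefore gives $R_{n'}(\beta^+)\sim R_n(\alpha)$. Every sequence of levels has such a subsequence, so the conclusion is uniform. ∎

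## 4. Remarks and examples

**A. The threshold.** If $\alpha=O(\lambda_n)$, then $R_n(\alpha)\asymp\alpha^2$. The zero estimate gives the upper bound.

For the lower bound, let $\alpha\le\beta$, and replace each observation, with probability $1-\alpha/\beta$, by a draw from $\nu$. This maps $\mathscr F_{\le\beta}$ into $\mathscr F_{\le\alpha}$ and multiplies $f(0)$ by $\alpha/\beta$. Hence

$$R_n(\alpha)\ge(\alpha/\beta)^2R_n(\beta).$$

For every sufficiently large fixed $L$ we have $R_n(L\lambda_n)\ge V_n(L\lambda_n)/2$ for large $n$, since otherwise a diagonal sequence would contradict Theorem 2 and Lemma 5. Take $\beta=L\lambda_n$ and use (1.8). We have not determined the constant in this range.

**B. An example.** For $2<k\le4$, a radial member of $\mathscr P$ that vanishes at 0 is a multiple of $\|x\|^2$. By the proof of Lemma 1, $a$ is then the root of

$$\int_{S_0}(a\|x\|^2-m\|x\|^k)_+\,dx=1.$$

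For $d=1$, $k=3$ and $s_0\ge(6/m)^{1/4}$ this gives $a=(6m^3)^{1/4}$. Thus

$$R_n(\alpha)\sim K_n(\alpha)\sim\frac{(6m^3)^{1/8}\alpha^{1/2}}{\pi n}\qquad\text{if }n^{2/3}\alpha\to\infty\text{ and }n^{2/5}\alpha\to0.$$

At $\alpha=n^{-1/2}$ the risk is of order $n^{-5/4}$, whereas substitution in (0.2) would give the smaller order $n^{-9/7}$.

**C. Hölder classes.** As noted in Section 3D of [13], a bound on a derivative leads to a harder variational problem than (0.1). In the range of the Corollary, the exact constant can be found without solving it.

Let $k>2$, and let $\ell$ be the largest integer below $k$. Let $\mathscr H$ consist of the densities that are $\ell$ times continuously differentiable on $S_0$ and satisfy there

$$\|D^\ell f(x)-D^\ell f(y)\|\le m\,\ell!\,\|x-y\|^{k-\ell},$$

in the operator norm of $\ell$-linear forms. Put $a_{\mathscr H}=\max\{\kappa(p_f)\mid f\in\mathscr H,\ f(0)=0\}$.

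**PROPOSITION.** *Let $k>2$, $d\le2$, $\alpha/\lambda_n\to\infty$ and $\alpha/\mu_n\to0$. The minimax risk among all estimates over $\{f\in\mathscr H\mid f(0)\le\alpha\}$ is asymptotic to*

$$\frac{(a_{\mathscr H}\alpha)^{1/2}}{\pi n}\quad(d=1),\qquad\frac{a_{\mathscr H}}{\pi n\log(\mu_n/\alpha)}\quad(d=2).$$

PROOF. By Taylor's theorem, $\mathscr H\subset\mathscr F$. By Lemma 1 and the Arzelà–Ascoli theorem, the restrictions of its members to $S_0$ form a compact set in $C^\ell(S_0)$. This set is convex and orthogonally invariant, and it contains small multiples of $\|x\|^2$. So $a_{\mathscr H}$ is positive and is attained by a radial $f^\circ$.

Use $a_{\mathscr H}$ in place of $a$ throughout. The bound of Lemma 1 holds on $\mathscr H$ with the same proof, and Theorem 1(i) and Lemma 3 give the upper bound.

For the lower bound, take $f_\beta=\theta f^\circ+\beta$ on $S_0$, with $\theta=1-\epsilon/8$, and complete it by a multiple of $\nu$. The last two conditions of (1.9) hold. Hence so do Lemma 4(i) and the bound $|\tilde g_n|\le o(1)f_\beta$ for the perturbation (1.11).

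The $\ell$th derivative of $f_\beta$ has Hölder constant at most $\theta m\,\ell!$, and that of $g_n$ has Hölder constant $O(g_n(0)/h^k)=o(1)$. So the perturbed densities belong to $\mathscr H$ for large $n$, and the proof of Theorem 2(a) applies. ∎

## REFERENCES

[1] BROWN, L. D. and FARRELL, R. H. (1990). A lower bound for the risk in estimating the value of a probability density. *J. Amer. Statist. Assoc.* **85** 1147–1153.

[2] DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

[3] DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[4] EPANECHNIKOV, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14** 153–158.

[5] GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

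[6] LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

[7] LOW, M. G. (1992). Renormalization and white noise approximation for nonparametric functional estimation problems. *Ann. Statist.* **20** 545–554.

[8] NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

[9] PATSCHKOWSKI, T. and ROHDE, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

[10] RAY, K. and SCHMIDT-HIEBER, J. (2016). Minimax theory for a class of nonlinear statistical inverse problems. *Inverse Problems* **32** 065003.

[11] SACKS, J. and STRAWDERMAN, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III* **2** 287–304. Academic Press, New York.

[12] SACKS, J. and YLVISAKER, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

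[13] SACKS, J. and YLVISAKER, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** 334–346.

[14] WOODROOFE, M. (1970). On choosing a delta-sequence. *Ann. Math. Statist.* **41** 1665–1671.

[15] YOUNG, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
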